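# Designs for comparing regression curves – the price of an unknown covariance between groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of $n$ common time points for comparing two regression curves. The errors form a bivariate Brownian motion whose covariance matrix $\Sigma$ is only known to lie in a set $\mathcal S$, and the criterion is the maximal variance of the estimated difference. We study the factor that the best single design loses against designs chosen with knowledge of $\Sigma$. The factor is taken in the worst case over the regression functions, which may depend on $n$, for $n$ large relative to the number of parameters.

The answer is governed by the number $p_0$ of parameters shared by the curves. If $p_0$ is unrestricted, the factor equals the maximum diversity of $\mathcal S$ in the hyperbolic metric. For a disc it grows exponentially with the radius, whereas for $p_0=0$ it grows linearly. If the variance ratio and a nonnegative correlation range over intervals, we determine the factor up to absolute constants for every $p_0$. If the variance ratio is known and Fisher's transform of the correlation ranges over an interval of length $L$, the factor is exactly $1+L/2$, while the locally optimal design for the midpoint can lose $e^L$.

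## 1 Introduction

Optimal designs for dependent observations are usually derived for a completely specified covariance structure. This holds for the asymptotic theory of Sacks and Ylvisaker (1966), the continuous time approach of Dette, Konstantinou and Zhigljavsky (2017) and the convex relaxation of Pázman, Hainy and Müller (2021). Designs for comparing two curves were introduced by Dette and Schorning (2016) and extended to dependence within the groups by Dette, Schorning and Konstantinou (2017).

Schorning and Dette (2021) also admit dependence between the groups, described by a $2\times2$ matrix $\Sigma$. They treat curves with and without common parameters, estimate both curves simultaneously, and choose the time points to minimize the maximal variance of the estimated difference. Their optimal points change with the correlation, which is rarely known when an experiment is planned. The present paper asks how far the need to know $\Sigma$ can be removed.

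A standard remedy is to maximize the minimal efficiency (Sacks, Schiller and Welch, 1989; Dette, 1997). The closest result known to us is due to Braess and Dette (2007). For a class of nonlinear models with independent errors, they mix locally optimal designs along a scale and obtain a $D$-efficiency at least of order one over the length of the parameter range. We borrow this idea of mixing. Wiens (2023) considers unknown covariances under an unstandardized minimax loss. Neither paper gives the best possible efficiency guarantee for the present problem.

Let $R(\mathcal S,p_0)$ be the loss factor of the best single design, in the worst case over models with at most $p_0$ common parameters and in the limit of many time points (see (2.3)). Let $\varrho$ be the correlation, and suppose that $\operatorname{artanh}\varrho$ ranges over an interval $[z_-,z_+]$ of length $L$. We prove the following.

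* If the variance ratio is known, then $R=1+L/2$ for every $p_0$.
* If the variances are arbitrary, $z_-\ge0$ and $p_0=0$, then $2+L-\log2\le R\le 2+L$.
* If $\log(\sigma_2/\sigma_1)$ ranges over an interval of length $w$ and $z_-\ge0$, then, up to absolute constants,
$$R\asymp\sum_{j=0}^{\lfloor L\rfloor}\big(1+\min\{p_0,\,we^{z_-+j}\}\big).$$
* For an arbitrary set $\mathcal S$, the supremum of $R$ over $p_0$ is the maximum diversity of $\mathcal S$, a quantity from mathematical ecology (Meckes, 2013; Leinster and Meckes, 2016).

Thus unknown variances at most double the worst-case loss if the curves have separate parameters, but they can multiply it by a factor of order $p_0$ otherwise. The exact constant for finite $p_0$ and unknown variances remains open.

Section 2 describes the model. In Section 3 we construct efficient mixtures of designs and convert them into exact designs, with explicit bounds for finite $n$. Section 4 contains the lower bounds, and Section 5 gives examples.

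## 2 Two regression models with unknown covariance

For $0<a<b$ consider the model
$$Y_\ell(t)=f_\ell^\top(t)\theta^{(\ell)}+\eta_\ell(t),\qquad t\in[a,b],\quad \ell=1,2 .$$
Here $(\eta_1,\eta_2)^\top$ is $\Sigma^{1/2}$ times a standard bivariate Brownian motion, and $\Sigma$ has variances $\sigma_1^2,\sigma_2^2>0$ and correlation $\varrho\in(-1,1)$. The vector $f_\ell$ has $p_\ell$ linearly independent, continuously differentiable components.

As in Examples 2.1 and 2.2 of Schorning and Dette (2021), the first $p_0\ge0$ components of $\theta^{(1)}$ and $\theta^{(2)}$ coincide, and so do those of $f_1$ and $f_2$. We write the mean vector as $F^\top(t)\theta$, where $\theta$ collects the $p=p_1+p_2-p_0$ distinct parameters. The difference of the curves is $c^\top(t)\theta$, with $c(t)=F(t)(1,-1)^\top$.

For $n\ge3$, let $\mathcal T_n$ be the set of designs $T=\{a=t_1<\dots<t_r=b\}$ with $r\le n$. Both groups are observed at the points of $T$. With $\Delta_iF=F(t_i)-F(t_{i-1})$, the information matrix is
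$$M(T,\Sigma)=\frac{F(a)\Sigma^{-1}F^\top(a)}{a}+\sum_{i=2}^r\frac{\Delta_iF\,\Sigma^{-1}\Delta_iF^\top}{t_i-t_{i-1}} .$$
The maximal variance of the weighted least squares estimator of the difference is
$$\Phi(T,\Sigma)=\sup_{t,\theta}\frac{(c^\top(t)\theta)^2}{\theta^\top M(T,\Sigma)\theta}\qquad(0/0=0).\tag{2.1}$$
No unbiased estimator does better, even if it uses $\Sigma$. If $F(a)=0$ and $M$ is nonsingular, (2.1) coincides with the criterion $\Phi_\infty$ of Schorning and Dette (2021), by their Theorem 4.2. All models constructed in Section 4 satisfy $F(a)=0$.

Put $\Phi_n^*(\Sigma)=\inf_{T\in\mathcal T_n}\Phi(T,\Sigma)$. We only consider models with $0<\Phi_n^*<\infty$, a condition that does not depend on $\Sigma$. For a nonempty set $\mathcal S$ of covariance matrices define
$$R_n(F,\mathcal S)=\inf_{T\in\mathcal T_n}\ \sup_{\Sigma\in\mathcal S}\frac{\Phi(T,\Sigma)}{\Phi_n^*(\Sigma)},\tag{2.2}$$
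$$R(\mathcal S,p_0)=\sup_p\ \limsup_{n\to\infty}\ \sup_F R_n(F,\mathcal S).\tag{2.3}$$
The last supremum runs over models with $p$ parameters, at most $p_0$ of them common. It is taken before the limit, so $R$ describes guarantees that hold uniformly in the regression functions.

The ratio in (2.2) is unchanged if $\Sigma$ is multiplied by a scalar. We therefore identify $\Sigma$ with the point $(x,z)=(\log(\sigma_2/\sigma_1),\operatorname{artanh}\varrho)$. The representative with determinant one is
$$\Sigma(x,z)=\begin{pmatrix}e^{-x}\cosh z&\sinh z\\ \sinh z&e^{x}\cosh z\end{pmatrix}.$$
The eigenvalues of $\Sigma(x,z)^{-1}\Sigma(x',z')$ are $e^{\pm\delta}$, where
$$\cosh\delta=\cosh z\cosh z'\cosh(x-x')-\sinh z\sinh z'.\tag{2.4}$$
This is the distance in the hyperbolic plane of curvature $-1$. We have $\delta\ge|z-z'|$, with equality if $x=x'$. If $z=z'$, then $\delta\le|x-x'|\cosh z$.

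The *maximum diversity* of $\mathcal S$ is
$$D(\mathcal S)=\sup\Big(\sum_{i,j}\alpha_i\alpha_je^{-\delta(\Sigma_i,\Sigma_j)}\Big)^{-1},$$
where the supremum runs over finitely many $\Sigma_i\in\mathcal S$ and probability vectors $\alpha$.

**Remark 2.1** The hyperbolic distance is conditionally negative definite (Faraut and Harzallah, 1974), so the kernel $e^{-\delta}$ is positive definite. Suppose that $\mathcal S$ is compact and that a probability measure $\mu$ on $\mathcal S$ has potential $\int e^{-\delta}d\mu\ge u$ on $\mathcal S$, with equality on its support. Expanding $\iint e^{-\delta}\,d(\alpha-\mu)\,d(\alpha-\mu)\ge0$, and approximating $\mu$ by finitely supported measures, gives $D(\mathcal S)=1/u$.

**Example 2.1** Let $\mathcal S=\{x\}\times[z_-,z_+]$ and $L=z_+-z_-$. Half the sum of Lebesgue measure and the unit masses at the end points has potential $1$ on $\mathcal S$. Hence $D(\mathcal S)=1+L/2$ (see Leinster and Willerton, 2013).

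We also need the discrete version. For $q\ge2$ equidistant points $z_-=z_1,\dots,z_q=z_+$ put $\omega=e^{-L/(q-1)}$. Let $\alpha_k=1/(1+\omega)$ at the two end points and $\alpha_k=(1-\omega)/(1+\omega)$ elsewhere. Summing geometric series gives
$$\sum_k\alpha_ke^{-|z_i-z_k|}=1\ \text{ for all } i,\qquad \sum_k\alpha_k=1+(q-1)\tanh\frac{L}{2(q-1)}.\tag{2.5}$$

## 3 Mixtures of designs

Let $g=(g_1,\dots,g_d)^\top$ be a basis of the span of the components of $f_1$ and $f_2$, so that $d\le p$. Define
$$G(T)=\frac{g(a)g^\top(a)}a+\sum_{i=2}^r\frac{\Delta_ig\,\Delta_ig^\top}{t_i-t_{i-1}}.$$
By the Cauchy–Schwarz inequality, adding a point to $T$ can only increase $G(T)$ in the Loewner ordering, and $G(T)\le g(a)g^\top(a)/a+\int_a^b\dot g\dot g^\top dt$.

The closed convex hull $\mathcal G$ of $\{G(T):T\in\mathcal T_n\}$ is therefore compact. Some finite convex combination $G^0$ of these matrices is nonsingular, because a vector annihilated by all $G(\{a,t,b\})$ is orthogonal to all $g(t)$.

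The information matrix is a linear function of $G(T)$. This defines $M(G,\Sigma)$ and $\Phi(G,\Sigma)$ for all $G\ge0$, and $M$ is increasing in both $G$ and $\Sigma^{-1}$. The quantity $\phi=1/\Phi$ is the largest number such that $\phi\,c(t)c^\top(t)\le M$ for all $t$. Consequently
$$\phi\Big(\sum_j\lambda_jG_j,\Sigma\Big)\ge\sum_j\lambda_j\phi(G_j,\Sigma),\qquad \phi(G,\Sigma)\ge e^{-\delta(\Sigma,\Sigma')}\phi(G,\Sigma')\tag{3.1}$$
for $\lambda_j\ge0$ and $\det\Sigma=\det\Sigma'=1$.

We first study the relaxed problem
$$Q(\mathcal S)=\inf_{G\in\mathcal G}\ \sup_{\Sigma\in\mathcal S}\frac{\Phi(G,\Sigma)}{\Phi_n^*(\Sigma)}.$$
The sets $\{G\in\mathcal G:\Phi(G,\Sigma)\le r\Phi_n^*(\Sigma)\}$ are compact. By the finite intersection property, it suffices to bound $Q$ on finite subsets of $\mathcal S$. Moreover,
$$Q(\mathcal S_1\cup\mathcal S_2)\le Q(\mathcal S_1)+Q(\mathcal S_2).\tag{3.2}$$
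Indeed, if $G_j$ achieves the ratio $r_j$ on $\mathcal S_j$, then $(r_1G_1+r_2G_2)/(r_1+r_2)$ achieves $r_1+r_2$ on the union.

### 3.1 A bound for all models

**Theorem 3.1** *For every model and every set $\mathcal S$ we have $Q(\mathcal S)\le\min\{p,D(\mathcal S)\}$.*

**Proof.** Let $G^*$ maximize the determinant on $\mathcal G$. As in Kiefer and Wolfowitz (1960), differentiation gives $\operatorname{tr}(G^{*-1}G)\le d$ for all $G\in\mathcal G$. Hence $G\le dG^*$, and $Q\le d\le p$.

Now let $\mathcal S=\{\Sigma_1,\dots,\Sigma_q\}$, with determinants one, and put $Z_{ij}=e^{-\delta(\Sigma_i,\Sigma_j)}$. By compactness there are $G_i\in\mathcal G$ with $h_i:=\phi(G_i,\Sigma_i)\ge1/\Phi_n^*(\Sigma_i)$. Let $u$ minimize $\frac12u^\top Zu-h^\top u$ over $u\ge0$. Then $(Zu)_i\ge h_i$, with equality if $u_i>0$.

Put $\lambda_i=u_i/h_i$, $W=\sum_i\lambda_i$ and $G=\sum_i\lambda_iG_i/W$. By (3.1),
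$$\phi(G,\Sigma_i)\ge(Zu)_i/W\ge h_i/W,$$
so $Q\le W$. It remains to show that $W\le D$. This is a case of the main theorem of Leinster and Meckes (2016), and it can be checked directly:
$$\lambda^\top Z\lambda\le\sum_{i,j}Z_{ij}u_iu_j\,\frac{h_i^{-2}+h_j^{-2}}2=\sum_i\frac{u_i(Zu)_i}{h_i^2}=W .$$
Thus $\alpha=\lambda/W$ satisfies $\alpha^\top Z\alpha\le1/W$. $\Box$

### 3.2 The role of the common parameters

The diversity is infinite if the variance ratio is unrestricted. The next bound depends neither on the variances nor on the number of separate parameters.

**Theorem 3.2** *Suppose that the model has $p_0$ common parameters and that the $z$-coordinates of $\mathcal S$ lie in an interval of length $L$. Then*
$$Q(\mathcal S)\le(p_0+1)(2+L).$$

**Proof.** We may assume that $\mathcal S=\{\Sigma_1,\dots,\Sigma_q\}$ and, after adding one matrix, that the variance ratios are not all equal. Fix $\varepsilon\in(0,1)$. By mixing with $G^0$ we find nonsingular $G_i\in\mathcal G$ with $\Phi(G_i,\Sigma_i)\le\Phi_n^*(\Sigma_i)/(1-\varepsilon)$. Scale $\Sigma_i$ so that $\Phi(G_i,\Sigma_i)=1$, and write
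$$\Sigma_i=\operatorname{diag}(s_i)\,\Sigma(0,z_i)\operatorname{diag}(s_i),\qquad s_i\in(0,\infty)^2 .$$

*Step 1: removing the variances from the information matrix.* Let $\bar M(G,z)$ be the information matrix under $\Sigma(0,z)$ when all $p_1+p_2$ parameters are treated as distinct. Put $N_i=\bar M(G_i,z_i)$, which is positive definite, and
$$y_t(\vartheta)=\big(f_1^\top(t)\vartheta^{(1)},\,-f_2^\top(t)\vartheta^{(2)}\big)^\top .$$
The substitution $\vartheta=(\theta^{(1)}/s_{i1},\theta^{(2)}/s_{i2})$ maps the parameter space onto a subspace $\Theta_i\subset\mathbb R^{p_1+p_2}$. It gives
$$\theta^\top M(G,\Sigma_i)\theta=\vartheta^\top\bar M(G,z_i)\vartheta,\qquad c^\top(t)\theta=s_i^\top y_t(\vartheta).$$
Therefore
$$(s_i^\top y_t(\vartheta))^2\le\vartheta^\top N_i\vartheta\qquad\text{for all }t\text{ and all }\vartheta\in\Theta_i.\tag{3.3}$$
Every $\Theta_i$ contains the coordinate subspace $U$ on which both copies of the common parameters vanish. This subspace has codimension $2p_0$.

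*Step 2: a variance bound for mixtures.* For a positive probability vector $\pi$ let $G_\pi=\sum_i\pi_iG_i$, and define
$$X(z)=(S(z),N(z))=\sum_i\pi_ie^{-|z-z_i|}\,(s_is_i^\top,N_i).$$
Both components are positive definite, and $N(z)\le\bar M(G_\pi,z)$. Summing (3.3) yields
$$y_t^\top(u)S(z)y_t(u)\le u^\top N(z)u\qquad(u\in U).\tag{3.4}$$

Let $N_U$ be the block of $N$ belonging to $U$, and put
$$H(S,N)=\log\det S+\log\det N-\log\det N_U.$$
The last two terms form the log-determinant of a Schur complement of order $2p_0$. Hence $H$ is concave (Pukelsheim, 2006, Chapter 3), and $H(\gamma X)=H(X)+k\log\gamma$ for $\gamma>0$, where $k=2+2p_0$.

Let $V_i$ be the orthogonal complement of $U$ for the inner product given by $N(z_i)$. Let $(v_r)$ be an orthonormal basis of $V_i$, and write $\|\cdot\|$ for the corresponding norm. The derivative of $H$ at $X(z_i)$ in the direction $(s_is_i^\top,N_i)$ is
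$$\psi_i(\pi)=A_i+B_i,\qquad A_i=s_i^\top S(z_i)^{-1}s_i,\quad B_i=\sum_rv_r^\top N_iv_r .$$

Decompose $\vartheta\in\Theta_i$ as $u+v$, with $u\in U$ and $v\in V_i$. Then $v\in\Theta_i$. Applying (3.4) to $u$ and (3.3) to $v$ gives
$$|s_i^\top y_t(\vartheta)|\le\sqrt{A_i}\,\|u\|+\sqrt{B_i}\,\|v\|\le\sqrt{\psi_i(\pi)}\,\|\vartheta\|.$$
It follows that
$$\Phi(G_\pi,\Sigma_i)\le\psi_i(\pi).\tag{3.5}$$

*Step 3: the average of these bounds.* Consider $\chi(z)=H(X(z))$. Away from the points $z_i$ we have $X''=X$, so concavity and Euler's identity give $\chi''\le k$. At a point $z$ the derivative $\chi'$ jumps by $-2\sum_{i:z_i=z}\pi_i\psi_i(\pi)$. Finally, $\chi'=k$ to the left of all the $z_i$ and $\chi'=-k$ to their right. Hence $-2k\le kL-2\sum_i\pi_i\psi_i(\pi)$, that is,
$$\sum_i\pi_i\psi_i(\pi)\le k(1+L/2).\tag{3.6}$$

*Step 4: choice of the weights.* Put $\pi_i=(1-\varepsilon)\pi_i'+\varepsilon/q$, where $\pi'$ ranges over the closed probability simplex. The map sending $\pi'$ to the Euclidean projection of $\pi'+\psi(\pi)$ onto the simplex is continuous. By Brouwer's theorem it has a fixed point. At this point, for all $i$,
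$$\psi_i(\pi)\le\sum_j\pi_j'\psi_j(\pi)\le\frac{k(1+L/2)}{1-\varepsilon},$$
where we used (3.6) and $\psi_j\ge0$. By (3.5), $Q\le k(1+L/2)/(1-\varepsilon)^2$. Letting $\varepsilon\to0$ completes the proof. $\Box$

### 3.3 From mixtures to exact designs

Under dependence the information of different designs does not add, so a mixture cannot be implemented by rounding its weights. Instead we use different designs on different subintervals. They are selected by iterated rounding in the manner of Beck and Fiala (1981).

**Theorem 3.3** *Let $m=p(p+1)/2+1$ and $\varepsilon_n=m\lceil\log_2(mn)\rceil/(n-2)$. If $\varepsilon_n<1$, then*
$$R_n(F,\mathcal S)\le Q(\mathcal S)/(1-\varepsilon_n).$$

**Proof.** Let $G\in\mathcal G$ and $\varepsilon\in(0,1)$. By approximating $G$ and mixing with $G^0$, we find a finite convex combination of matrices $G(T_j)$, $T_j\in\mathcal T_n$, which is nonsingular and dominates $(1-\varepsilon)G$. By Carathéodory's theorem, $m$ designs suffice. Multiply their weights by $1-\varepsilon_n$, give weight $\varepsilon_n$ to the design $\{a,b\}$, and call the resulting weights $\pi_j$. It is enough to find $T\in\mathcal T_n$ with $G(T)\ge\sum_j\pi_jG(T_j)$.

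For a closed interval $I$, let $n_j(I)$ be the number of points of $T_j$ in its interior. Let $G_j(I)$ be the sum of the terms $\Delta g\,\Delta g^\top/\Delta t$ over the partition of $I$ by these points. We maintain a partition of $[a,b]$ with a probability vector $\lambda^I$ on each interval, and we track the sums
$$\sum_{I,j}\lambda_j^IG_j(I)\qquad\text{and}\qquad\sum_{I,j}\lambda_j^In_j(I).\tag{3.7}$$
We start with the single interval $[a,b]$ and $\lambda=\pi$. The second sum is then at most $(1-\varepsilon_n)(n-2)$. Call $I$ *mixed* if $\lambda^I$ is not a unit vector. One round consists of two operations.

First, suppose that more than $m$ intervals are mixed. The perturbations of their vectors which have sum zero on each interval and respect the supports form a space of dimension greater than $m$. Preserving both sums in (3.7) imposes at most $m$ linear conditions. We move along a nonzero solution until a weight vanishes, and repeat until at most $m$ intervals are mixed.

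Second, cut each mixed interval at a median of the points of $\bigcup_jT_j$ in its interior, if there are any. Both parts inherit $\lambda^I$. The first sum in (3.7) does not decrease, and the second does not increase.

Each round makes at most $m$ cuts and at least halves the maximal number of points of $\bigcup_jT_j$ inside a mixed interval. After $\lceil\log_2(mn)\rceil$ rounds no such points remain. On a remaining mixed interval $G_j(I)$ does not depend on $j$ and $n_j(I)=0$, so its vector can be replaced by a unit vector.

Let $T$ consist of $a$, $b$, the cuts, and the points of the selected design inside each interval. Then $G(T)\ge\sum_j\pi_jG(T_j)$ and
$$|T|\le2+(1-\varepsilon_n)(n-2)+m\lceil\log_2(mn)\rceil=n.\qquad\Box$$

In particular, a bound for $Q(\mathcal S)$ that holds for all models with at most $p_0$ common parameters also bounds $R(\mathcal S,p_0)$.

**Remark 3.1** The estimator does not need $\Sigma$ either, by an argument of Kariya (1981). Complete the design above to exactly $n>p+3$ points. The standardized increments, including the first observation, form an $n\times2$ matrix with independent rows. Both columns of its mean lie in a known $p$-dimensional space. The residuals from this space give a Wishart estimate of $\Sigma$ with $n-p$ degrees of freedom, independent of the projection onto it.

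Weighted least squares with this estimate is unbiased. By the matrix Kantorovich inequality, its covariance matrix is at most $M^{-1}$ times
$$\mathbb E\,\frac{(\operatorname{tr}W)^2}{4\det W}=1+\frac2{n-p-3},$$
where $W$ is a standard $2\times2$ Wishart matrix with $n-p$ degrees of freedom.

## 4 Lower bounds

### 4.1 From finite problems to regression functions

A *finite problem* has a parameter $\vartheta=(\vartheta^{(1)},\vartheta^{(2)})$ restricted to a linear subspace $\Theta$. It has finitely many *targets* $c_i^\top\vartheta=c_{i1}^\top\vartheta^{(1)}+c_{i2}^\top\vartheta^{(2)}$ and finitely many *experiments*. Experiment $j$ belongs to exactly one target. It yields an observation with covariance matrix $\Sigma$ and mean
$$\mu_j(\vartheta)=(u_{j1}^\top\vartheta^{(1)},\,u_{j2}^\top\vartheta^{(2)})^\top .$$
Suppose that a target equals $\sum_j\ell_j^\top\mu_j(\vartheta)$ on $\Theta$, where the sum runs over its own experiments. We then say that it can be estimated at *cost* $\big(\sum_j(\ell_j^\top\Sigma\ell_j)^{1/2}\big)^2$. If only one experiment is used, the cost is the variance.

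**Lemma 4.1** *Consider a finite problem in which $\Theta$ has codimension at most $p_0$. Suppose that finitely many $\Sigma_k\in\mathcal S$, $\vartheta_k\in\Theta$ and $\alpha_k>0$ satisfy the following conditions.*

*(i) At each $\vartheta_k$ some target takes the value $1$.*

*(ii) $\sum_k\alpha_k\,\mu_j^\top(\vartheta_k)\Sigma_k^{-1}\mu_j(\vartheta_k)\le1$ for every experiment $j$.*

*(iii) Under each $\Sigma_k$, all targets can be estimated at a total cost of at most $\kappa$.*

*Then $R(\mathcal S,p_0)\ge\sum_k\alpha_k/\kappa$.*

**Proof.** Fix $k$, let $v_j=\ell_j^\top\Sigma_k\ell_j$, and let $K_i$ be the cost of target $i$. Give each experiment $j$ of target $i$ the weight $\nu_j=\sqrt{v_jK_i}/\sum_{i'}K_{i'}$. These weights sum to one, and $\sum_jv_j/\nu_j\le\kappa$ for each target, where terms with $v_j=0$ are omitted.

*Step 1: replacing the restriction by common parameters.* Describe $\Theta$ by at most $p_0$ equations $b_{l1}^\top\vartheta^{(1)}=b_{l2}^\top\vartheta^{(2)}$. For each equation introduce a common parameter $\tau_l$ and an experiment with mean
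$$A\,\big(\tau_l-b_{l1}^\top\vartheta^{(1)},\ \tau_l-b_{l2}^\top\vartheta^{(2)}\big)^\top .$$
From now on $\theta=(\tau,\vartheta)$ is unrestricted. Extend $\vartheta_k$ to a vector $\theta_k$ at which these new means vanish. For each coordinate of $\theta$, also add an experiment that measures a small multiple of this coordinate alone, in the group or groups to which it belongs. If the multiple is small enough, (ii) holds for all experiments.

The difference between a target and its representation vanishes on $\Theta$. It is therefore a linear combination of the components of the displayed means, with coefficients of order $1/A$. Given $\kappa'>\kappa$, we spread a small fraction of the weight over all experiments and then choose $A$ large. By the Cauchy–Schwarz inequality we obtain, for each $k$, a positive probability vector $\nu$ with
$$(c_i^\top\vartheta)^2\le\kappa'\sum_j\nu_j\,\mu_j^\top(\theta)\Sigma_k^{-1}\mu_j(\theta)\qquad\text{for all }i\text{ and }\theta.\tag{4.1}$$
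The quadratic form on the right is positive definite.

*Step 2: the regression functions.* Fix disjoint closed intervals in $(a,b)$, one for each target and one for each experiment. In the interval of target $i$ choose a smooth bump $P_i\ge0$ with maximum $1$.

For large $n$, choose a continuously differentiable function $e_j$ supported in the interval of experiment $j$, with $0\le e_j\le1/n$ and $|\dot e_j|\le n+1$. We require it to alternate between $0$ and $1/n$ on a grid of $2n$ steps of length $n^{-2}$. This is possible because the required average slope is $n$. Every increment satisfies
$$(\Delta e_j)^2/\Delta t\le1+1/n,\tag{4.2}$$
and each grid step gives the value $1$. Define
$$F^\top(t)\theta=\sum_je_j(t)\mu_j(\theta)+\sum_iP_i(t)\,\big(c_{i1}^\top\vartheta^{(1)},\,-c_{i2}^\top\vartheta^{(2)}\big)^\top .$$
This is a model as in Section 2, with common parameters $\tau$. The experiments for single coordinates ensure linear independence. The difference of the curves is $P_i(t)c_i^\top\vartheta$ on the interval of target $i$, and $c(t)=O(1/n)$ elsewhere.

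*Step 3: comparison of designs.* Let $J$ be the number of experiments. Take $a$, $b$ and $\lfloor(n-J-2)\nu_j\rfloor$ consecutive grid steps of each $e_j$. This design lies in $\mathcal T_n$, and (4.1) shows that
$$\Phi_n^*(\Sigma_k)\le(\kappa'+o(1))/n .$$

Conversely, let $T\in\mathcal T_n$ be arbitrary. Adding the end points of the fixed intervals can only increase its information. The bumps $P_i$ contribute $O(1)$, so (ii) and (4.2) give, uniformly in $T$,
$$\sum_k\alpha_k\,\theta_k^\top M(T,\Sigma_k)\theta_k\le n+O(1).$$
By (i) and (2.1), some $k$ satisfies $\Phi(T,\Sigma_k)\ge\sum_l\alpha_l/(n+O(1))$. Let $n\to\infty$ and then $\kappa'\downarrow\kappa$. $\Box$

In all applications $\vartheta$ consists of pairs $\beta=(\beta_1,\beta_2)^\top$, where $\beta_\ell$ is a coordinate of $\vartheta^{(\ell)}$. Each $\vartheta_k$ is nonzero in only one pair. We write $\bar\beta=(\beta_1+\beta_2)/2$ and denote by $\mathcal E_\pm(\xi,\gamma)$ the experiment with mean
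$$\mu=(2\gamma)^{-1/2}\big(e^{-\xi/2}\beta_1,\ \pm e^{\xi/2}\beta_2\big)^\top .$$
The matrix $\Sigma(0,z)$ has eigenvectors $(1,\pm1)^\top$ with eigenvalues $e^{\pm z}$. Hence, under $\Sigma(\xi,z)$,
$$\bar\beta\text{ is estimated with variance }\gamma e^{\pm z},\qquad\text{and}\qquad \mu^\top\Sigma^{-1}\mu=e^{\mp z}/\gamma\ \text{ at }\beta=(1,1)^\top.\tag{4.3}$$

### 4.2 Curves with separate parameters

**Theorem 4.1** *Let $L=z_+-z_-\ge0$ and $\varrho_\pm=\tanh z_\pm$.*

*(a) If $\mathcal S=\{x\}\times[z_-,z_+]$, then $R(\mathcal S,p_0)=1+L/2$ for every $p_0\ge0$.*

*(b) If $\mathcal S=\mathbb R\times[z_-,z_+]$ and $z_-\ge0$, then*
$$2+L-\log\frac{1+\varrho_+}{1+\varrho_-}\le R(\mathcal S,0)\le2+L .$$

**Proof.** The upper bounds follow from Section 3 and Example 2.1.

(a) We may assume that $p_0=0$ and $L>0$. Take $2q$ equidistant points $z_k$ with the weights $\alpha_k$ of (2.5), and let $\Sigma_k=\Sigma(x,z_k)$. Use $q$ pairs $\beta^i$ with targets $\bar\beta^i$. Pair $i$ has the two experiments $\mathcal E_\pm(x,\gamma_\pm^i)$, where
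$$\gamma_\pm^i=\sum_{k\in\{2i-1,2i\}}\alpha_ke^{\mp z_k}.$$
For $k\in\{2i-1,2i\}$, let $\vartheta_k$ have $\beta^i=(1,1)^\top$. Conditions (i) and (ii) follow from (4.3).

No grid point $z_l$ lies strictly between $z_{2i-1}$ and $z_{2i}$. Under $\Sigma_l$, one of the two experiments therefore estimates $\bar\beta^i$ with variance $\sum_{k\in\{2i-1,2i\}}\alpha_ke^{-|z_l-z_k|}$. By (2.5), condition (iii) holds with $\kappa=1$, and
$$R\ge1+(2q-1)\tanh\frac L{2(2q-1)}.\tag{4.4}$$
Now let $q\to\infty$.

(b) Put $y=\log\cosh z=z-\log(1+\varrho)$, so that $1-\varrho^2=e^{-2y}$. Take $q$ equidistant points $y_k$ in the range $[y_-,y_+]$ of $y$, with the weights (2.5) for this interval. If $L=0$, take $q=2$. Let $\Sigma_k$ have $\sigma_1^2=e^{y_k}$, $\sigma_2^2=\varepsilon$, and the correlation $\varrho_k\ge0$ belonging to $y_k$.

Pair $k$ has the target $\beta_1^k$ and two experiments, with means
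$$(\alpha_ke^{-y_k})^{-1/2}(\beta_1^k,\beta_2^k)^\top\qquad\text{and}\qquad(\alpha_ke^{y_k})^{-1/2}(\beta_1^k,0)^\top.$$
Let $\vartheta_k$ have $\beta^k=(1,\varrho_k\sigma_2/\sigma_1)^\top$. Both experiments then give $\mu^\top\Sigma_k^{-1}\mu=1/\alpha_k$, so (i) and (ii) hold.

Under $\Sigma_l$, the first experiment estimates $\beta_1^k$ with variance $\alpha_ke^{y_l-y_k}$. In the second experiment we regress on the second component, which is pure noise, and obtain the variance $\alpha_ke^{y_k-y_l}$. Using the better experiment for each $k$ gives total cost $1$.

Now add a second copy of all pairs, targets, experiments and matrices, with the roles of the groups exchanged. Under a matrix of either copy, the targets of the other copy cost $O(\varepsilon)$. Lemma 4.1 gives $R\ge2\sum_k\alpha_k/(1+O(\varepsilon))$. Letting $\varepsilon\to0$, and then $q\to\infty$ if $L>0$, yields $R\ge2+y_+-y_-$. $\Box$

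**Remark 4.1** The models behind (4.4) have $p=2q$ parameters, and the bound tends to $p$ as $L\to\infty$. The bound $p$ in Theorem 3.1 is therefore best possible for every even $p$.

**Remark 4.2** By (3.1), a design that is optimal for $\Sigma(x,z_0)$ loses at most the factor $e^{2|z-z_0|}$ under $\Sigma(x,z)$. This bound cannot be improved.

To see this, apply Step 2 of the proof of Lemma 4.1 to one pair, with target $\bar\beta$ and experiments $\mathcal E_+(x,e^{-z_0})$ and $\mathcal E_-(x,(1+\varepsilon)e^{z_0})$. Each experiment identifies $\beta$, so no others are needed. Put $I_+=e^{z_0-z}$ and $I_-=e^{z-z_0}/(1+\varepsilon)$, and let $T$ have $n_\pm$ points in the intervals of the two experiments. As in Step 3,
$$1/\Phi(T,\Sigma(x,z))\le n_+I_++n_-I_-+O(1),\qquad 1/\Phi_n^*(\Sigma(x,z))\ge(n-o(n))\max\{I_+,I_-\}.$$
Every sequence of designs that is asymptotically optimal at $z_0$ thus has $n_-=o(n)$. At $z>z_0$ it loses at least $e^{2(z-z_0)}/(1+\varepsilon)-o(1)$. For the midpoint of an interval of length $L$, the worst-case loss is $e^L$.

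### 4.3 Curves with common parameters

**Theorem 4.2** *For every nonempty set $\mathcal S$,*
$$\sup_{p_0}R(\mathcal S,p_0)=D(\mathcal S).$$

**Proof.** The upper bound follows from Theorems 3.1 and 3.3. For the lower bound, take a finite subset of $\mathcal S$ and a probability vector $\alpha$ minimizing $\kappa=\sum_{k,l}\alpha_k\alpha_le^{-\delta(\Sigma_k,\Sigma_l)}$. Let $\Sigma_1,\dots,\Sigma_q$ be its support, normalized to determinant one. The Lagrange conditions give
$$\sum_k\alpha_ke^{-\delta(\Sigma_k,\Sigma_l)}=\kappa\qquad(l=1,\dots,q).$$
By the definition of $\delta$, there are generalized eigenvectors $v_{kl}\in\mathbb R^2$ with
$$v_{kl}^\top\Sigma_k^{-1}v_{kl}=1/\alpha_k,\qquad v_{kl}^\top\Sigma_l^{-1}v_{kl}=e^{\delta(\Sigma_k,\Sigma_l)}/\alpha_k .$$

Use $q$ pairs, restricted by the $q$ equations $\beta_1^k=\beta_2^k$. Pair $k$ has the target $\bar\beta^k$ and $q$ experiments with means $\operatorname{diag}(v_{kl})\beta^k$. Let $\vartheta_k$ have $\beta^k=(1,1)^\top$. Then (i) and (ii) hold.

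On $\Theta$, experiment $(k,l)$ has mean $v_{kl}\bar\beta^k$. Under $\Sigma_l$ it estimates $\bar\beta^k$ with variance $\alpha_ke^{-\delta(\Sigma_k,\Sigma_l)}$. The total cost is $\kappa$, so $R(\mathcal S,q)\ge1/\kappa$. Taking the supremum over finite subsets completes the proof. $\Box$

This construction spends one common parameter on each covariance matrix. In the next proof a single common parameter serves a whole range of correlations.

**Theorem 4.3** *Let $\mathcal S=I\times[z_-,z_+]$, where $I$ is a closed interval of length $w\in[0,\infty]$, $z_-\ge0$ and $L=z_+-z_-$. For every $p_0\ge0$,*
$$\frac\Lambda{270}\le R(\mathcal S,p_0)\le21\Lambda,\qquad\text{where}\quad\Lambda=\sum_{j=0}^{\lfloor L\rfloor}\big(1+\min\{p_0,we^{z_-+j}\}\big).$$

**Proof.** *Upper bound.* Cover $\mathcal S$ by the strips $I\times[\zeta,\zeta+1]$, where $\zeta=z_-+j$ and $0\le j\le\lfloor L\rfloor$. On each strip $Q\le3(p_0+1)$ by Theorem 3.2.

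If $w<\infty$, cut $I$ into $N\le1+we^\zeta$ intervals of length at most $e^{-\zeta}$. By the bounds following (2.4), this divides the strip into $N$ sets of diameter at most $3$. Every probability vector on the strip then satisfies $\sum\alpha_k\alpha_le^{-\delta(\Sigma_k,\Sigma_l)}\ge e^{-3}/N$, so $Q\le D\le e^3N$. The bound $21\Lambda$ follows from (3.2) and Theorem 3.3.

*Lower bound.* We first prove the following claim for integers $r,J\ge1$:
$$R(\mathcal S,p_0)\ge\frac{rJ}{102}\quad\text{if}\quad r\le p_0,\quad r-1\le we^\zeta,\quad[\zeta,\zeta+J-1]\subset[z_-,z_+].\tag{4.5}$$
Choose $x_1,\dots,x_r\in I$ with spacing $e^{-\zeta}$, and put $z_j=\zeta+j$ for $0\le j<J$. Use $rJ$ pairs $\beta^{ij}$, each with the two experiments $\mathcal E_\pm(x_i,e^{\mp z_j})$.

For each $i$ there is one target, $\sum_j\bar\beta^{ij}$, and one restriction, $\sum_j\beta_1^{ij}=\sum_j\beta_2^{ij}$. To the matrix $\Sigma(x_i,z_j)$ we attach the weight $1$ and the parameter vector with $\beta^{ij}=(1,1)^\top$. This vector lies in $\Theta$, and (4.3) gives (i) and (ii).

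To check (iii), fix $\Sigma=\Sigma(x_k,z_l)$. By (4.3), $\bar\beta^{kj}$ is estimated with variance $e^{-|j-l|}$. Target $k$ therefore costs at most
$$\Big(\sum_{j\in\mathbb Z}e^{-|j|/2}\Big)^2<16.7 .$$

Now let $i\ne k$ and $\xi=x_k-x_i$. On $\Theta$, target $i$ equals $\sum_j\ell^\top\beta^{ij}$ for every $\ell$ with $\ell_1+\ell_2=1$. The experiment $\mathcal E_+(x_i,e^{-z_j})$ estimates $\ell^\top\beta^{ij}$ with variance $2e^{-z_j}\ell^\top\Sigma(\xi,z_l)\ell$. The same $\ell$ minimizes this expression for all $j$, and the minimum is
$$\frac{e^{-z_j}}{\cosh\xi\cosh z_l-\sinh z_l}\le\frac{e^{-z_j}}{(\cosh\xi-1)\cosh z_l}\le\frac{4e^{-z_j-z_l}}{\xi^2}\le\frac{4e^{-j}}{(i-k)^2}.$$
Target $i$ thus costs at most $4(1-e^{-1/2})^{-2}(i-k)^{-2}$. The sum over $i\ne k$ is less than $85.1$. Hence (iii) holds with $\kappa=102$, which proves (4.5).

Finally we bound $\Lambda$ in three parts. The constant terms add up to $\lfloor L\rfloor+1\le2R$, by Theorem 4.1(a). If $p_0=0$ or $w=0$, there is nothing more to prove.

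Otherwise, the indices with $we^{z_-+j}\ge p_0$ are consecutive. By (4.5) with $r=p_0$, their minima add up to at most $102R$.

The remaining minima form a geometric sequence with ratio $e$. If $y$ is its largest term, (4.5) with $r=\lceil y\rceil$ and $J=1$ gives $y\le102R$. Their sum is therefore at most $y/(1-e^{-1})\le162R$. Altogether $\Lambda\le266R$. $\Box$

## 5 Examples

**Example 5.1** Table 1 evaluates Theorem 4.1 and Remark 4.2 for curves without common parameters. The first row covers the correlations used in the numerical study of Schorning and Dette (2021). The entries are worst-case limits as in (2.3). They are not efficiencies for the particular models of that study.

*Table 1: Worst-case loss factors for the maximal variance when $p_0=0$. The local design is optimal at the midpoint of the range of $z$.*

| Range of $\varrho$ | Local design, variance ratio known | Best design, variance ratio known | Best design, variances arbitrary |
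|---|---|---|---|
| $[0.2,\,0.7]$ | 1.94 | 1.33 | between 2.31 and 2.67 |
| $[0,\,0.9]$ | 4.36 | 1.74 | between 2.83 and 3.48 |
| $[0,\,0.99]$ | 14.1 | 2.32 | between 3.95 and 4.65 |

**Example 5.2** Let $z\in[0,L]$. If the variances are arbitrary, Theorem 4.3 gives $R\asymp(p_0+1)(1+L)$, so Theorem 3.2 is sharp up to an absolute constant. If $w=1$, it gives
$$R\asymp k\,(1+L-\log k),\qquad k=\min\{p_0+1,e^L\}.$$
As parameters are shared, the loss passes from linear to exponential growth in $L$.

**Example 5.3** Let $\mathcal S$ consist of all $\Sigma$ for which the ratio of the two eigenvalues of $\Sigma_0^{-1}\Sigma$ is at most $e^{2r}$, where $\Sigma_0$ is a preliminary guess. This is a hyperbolic disc of radius $r$. Its $z$-coordinates fill an interval of length $2r$, and it contains a segment of this length with constant $x$. Theorems 3.2, 3.3 and 4.1(a) give
$$1+r\le R(\mathcal S,0)\le2+2r .$$

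To compute $D(\mathcal S)$, let $\mu$ be the uniform distribution on the boundary circle. The hyperbolic Laplacian of $e^{-\delta}$ is $e^{-\delta}(1-\coth\delta)<0$. By the minimum principle, the potential of $\mu$ in the disc is at least its constant boundary value, so Remark 2.1 applies.

Two boundary points at angle $2\psi$ satisfy $\sinh(\delta/2)=s$, where $s=\sinh r\sin\psi$. Hence $e^{-\delta}=1+2s^2-2s\sqrt{1+s^2}$. Averaging over $\psi\in[0,\pi/2]$ and using Theorem 4.2, we obtain
$$\sup_{p_0}R(\mathcal S,p_0)=\frac{\pi/2}{\cosh^2r\,\operatorname{arccot}(\sinh r)-\sinh r}\sim\frac{3\pi}8\,e^{r}\qquad(r\to\infty).$$
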